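\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\hE}{\widehat{\mathrm{E}}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\hC}{\widehat{\mathrm{C}}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\hR}{\widehat{\mathrm{R}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ind}{\mathbf{1}}

\title{Sharp PAC-Bayesian Bounds for the Conditional Value at Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Conditional Value at Risk (CVaR) at level $\alpha$ is the average of the worst $\alpha$-fraction of losses, and is a common objective in risk-averse learning. We prove that the CVaR of a posterior-averaged loss differs from its empirical value $\hC$ by at most a constant times $\sqrt{\hC\cK/(\alpha n)}+\cK/(\alpha n)$, where $\cK$ is essentially the KL divergence to the prior multiplied by $\ln(1/\alpha)+\ln\ln n$. We give a matching lower bound for $\alpha\lesssim1/\ln n$. The bound of Mhammedi, Guedj and Williamson (2020) has no such multiplier, and we show that it is false as stated. For the posterior average of the CVaRs, we prove a separate bound with no multiplier and small constants. As a by-product, we determine which law-invariant coherent risk measures admit a PAC-Bayesian bound of order $n^{-1/2}$, up to logarithms.
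\end{abstract}

\section{Introduction}

A learning algorithm sees i.i.d.\ copies $X_1,\dots,X_n$ of a random variable $X$, and selects a hypothesis $h$ whose loss $\ell(h,X)$ should be small on new data. More generally, it selects a distribution $\rho$ over hypotheses, called a posterior. PAC-Bayesian bounds \citep{mca03,see02,mau04} compare the true and empirical \emph{mean} loss of $\rho$, at a price governed by the divergence $\KL(\rho\|\rho_0)$ from a prior $\rho_0$.

A small mean loss is little comfort when rare failures are costly, or when they all fall on one part of a population. This motivates the use of \emph{coherent risk measures} \citep{art99}, and above all of CVaR \citep{roc00,wil19}. Since CVaR is not linear, a posterior now has two natural risks: the CVaR of its averaged loss $\ell(\rho,X)\coloneqq\E_{h\sim\rho}[\ell(h,X)]$, and the average of the CVaRs of its hypotheses. The first is smaller and rewards diversification; it is the risk of a portfolio with weights $\rho$. It is also harder to analyze, because change-of-measure arguments control averages over $h$, and not nonlinear functions of such averages. This paper treats both risks, with the emphasis on the first.

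\paragraph{Related Works.}
For one bounded random variable, CVaR can be estimated at the rate $1/\sqrt{\alpha n}$ \citep{bro07,wan10}; see also \citet{tho19}. \citet{man26} shows that $\sqrt{\ln M/(\alpha n)}$ is the minimax rate for $M$ hypotheses, and \citet{mul26} treat heavy tails.

The closest work is that of \citet{mgw20}, from which we take the setting and the shape of the desired bound. Their main theorem bounds the larger of the two risks by the empirical version of the smaller one. We give a counterexample in Section~\ref{sec:main}, and we know of no earlier correction.

For the CVaR of the averaged loss, the best valid bound we know of comes from the Rademacher bound of \citet{lee20}. Applied to the ball $\{\KL(\rho\|\rho_0)\le K\}$, whose Rademacher complexity is $O(\sqrt{K/n})$ \citep{kak08}, it gives the rate $\alpha^{-1}\sqrt{K/n}$. For the average of the CVaRs, the per-example PAC-Bayesian bounds of \citet{atb26} also scale as $1/\alpha$. \citet{fut26} bound the expected validation--training gap by $O(\sqrt{I/(\alpha n)})$, where $I$ is a conditional mutual information of the learned predictions. When the predictor is itself an average over $\rho$, however, $I$ is not controlled by $\KL(\rho\|\rho_0)$. Margin bounds for voting classifiers \citep{gro19,lar25} also concern a nonlinear function of an average, but at one margin scale; CVaR involves all scales at once.

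\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, is a \emph{two-sided PAC-Bayesian bound for the CVaR of the averaged loss}. It replaces the factor $1/\alpha$ above by $\sqrt{(\ln(1/\alpha)+\ln\ln n)/\alpha}$, gives a fast rate when the empirical CVaR is small, and holds for all levels simultaneously. Theorem~\ref{thm:lower} shows that \emph{the factor $\ln(1/\alpha)$ is necessary}. Theorem~\ref{thm:kl} shows that no such factor is needed for the average of the CVaRs, so the two risks generalize at different rates.

\citet{mgw20} also set the broader goal of an $\tO(\sqrt{\KL/n})$ bound for general coherent risk measures. Theorem~\ref{thm:crm} gives a necessary and sufficient condition for such a bound in the law-invariant case.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the bounds for CVaR. Section~\ref{sec:proof} presents the steps leading to Theorem~\ref{thm:main}. Section~\ref{sec:crm} turns to other risk measures, and Section~\ref{sec:conc} lists what remains open. Complete proofs are in Appendix~\ref{app}.

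\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, $N\coloneqq\lceil\log_2n\rceil$, and $\ell\colon\cH\times\cX\to[0,1]$ is jointly measurable. The $\sigma$-algebra on $\cH$ is countably generated, and the prior $\rho_0$ does not depend on the sample. We write $\hE$ for the average over $X_1,\dots,X_n$, and $\kl(q\|p)$ for the KL divergence between Bernoulli laws. The notation $\tO$ hides powers of $\ln n$.

For a random variable $Z\in[0,1]$ and $\alpha\in(0,1]$, the CVaR is
\begin{equation}\label{eq:cvar}
\C_\alpha[Z]\coloneqq\min_{\mu\in\mathbb R}\Big\{\mu+\frac{\E[Z-\mu]_+}{\alpha}\Big\}=\frac1\alpha\int_0^1\big(\alpha\wedge P[Z>t]\big)\,dt .
\end{equation}
The minimum is attained at a $(1-\alpha)$-quantile $\mu\in[0,\C_\alpha[Z]]$. The functional $\C_\alpha$ is convex and positively homogeneous, and $\E[Z]\le\C_\alpha[Z]\le1$. The estimator $\hC_\alpha[Z]$ is the same functional under the empirical distribution, so it has the same properties.

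\section{PAC-Bayesian Bounds for the Conditional Value at Risk}\label{sec:main}

Write $\hC\coloneqq\hC_\alpha[\ell(\rho,X)]$. At confidence $1-\delta$, Theorem~1 of \citet{mgw20} asserts that
\begin{equation}\label{eq:old}
\E_{h\sim\rho}\big[\C_\alpha[\ell(h,X)]\big]\le\hC+\sqrt{\frac{27\,\hC\,\cK_0}{5\alpha n}}+2\varepsilon_n\hC+\frac{27\,\cK_0}{5\alpha n},
\end{equation}
where $\cK_0\coloneqq\KL(\rho\|\rho_0)+\ln(2\lceil\log_2(n/\alpha)\rceil/\delta)$ and $0<\varepsilon_n\to0$ for fixed $\alpha,\delta\in(0,1)$.

This assertion is false. Let $\cH=\cX=\{0,1\}$, $\ell(h,x)=\ind\{h=x\}$ and $\alpha=1/2$, and let $X$ and $\rho=\rho_0$ be uniform. The left side of \eqref{eq:old} equals $1$. Since $\ell(\rho,\cdot)\equiv1/2$, the right side tends to $1/2$, whatever the sample. The gap is in the proof of their Theorem~7, where the optimal dual density $q_\star$, which depends on $h$, is taken outside the average over $h$.

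Both sides of a correct bound should therefore refer to the same risk. Our main theorem keeps the empirical term of \eqref{eq:old}.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all posteriors $\rho$ and all $\alpha\in(0,1]$,
\begin{equation}\label{eq:main}
\Big|\sqrt{\C_\alpha[\ell(\rho,X)]}-\sqrt{\hC_\alpha[\ell(\rho,X)]}\Big|\le c\sqrt{\frac{\cK}{\alpha n}},
\qquad
\cK\coloneqq\big(1+\KL(\rho\|\rho_0)\big)\ln\frac{48N}{\alpha}+\ln\frac1\delta ,
\end{equation}
where $c=77$. In particular,
\[
\C_\alpha[\ell(\rho,X)]\le\hC+2c\sqrt{\frac{\hC\,\cK}{\alpha n}}+\frac{c^2\cK}{\alpha n}.
\]
\end{theorem}

The logarithm that multiplies the divergence has no counterpart for the mean loss. It is nevertheless needed, at every value of the empirical CVaR up to $1/2$.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1/16]$, $n\ge\ln(1/\alpha)/\alpha$, $p\in(0,1/2]$ and $0\le K\le8p\alpha n/\ln(1/\alpha)$. There are finite sets $\cH$ and $\cX$, a $\{0,1\}$-valued loss, a prior and a law for $X$ such that, with probability at least $1-\sqrt\alpha$, some posterior $\rho$ satisfies
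\[
\KL(\rho\|\rho_0)\le K,\qquad\hC_\alpha[\ell(\rho,X)]=p,\qquad\sqrt{\C_\alpha[\ell(\rho,X)]}=\sqrt p+\frac17\sqrt{\frac{K\ln(1/\alpha)}{\alpha n}} .
\]
\end{theorem}

One may instead keep the left side of \eqref{eq:old}. The logarithm then disappears, and the constants are small. Let $\kl_+(q\|p)\coloneqq\kl(q\|p)$ if $q<p$, and $\kl_+(q\|p)\coloneqq0$ otherwise.

\begin{theorem}\label{thm:kl}
Let $\delta\in(0,1)$. Write $A\coloneqq\E_{h\sim\rho}[\C_\alpha[\ell(h,X)]]$, $\widehat A\coloneqq\E_{h\sim\rho}[\hC_\alpha[\ell(h,X)]]$, and $\cK_1\coloneqq K+2\ln(2+K)$ with $K\coloneqq\KL(\rho\|\rho_0)+\ln(2/\delta)$. With probability at least $1-\delta$, for all $\rho$ and all $\alpha\in(0,1]$,
\begin{equation}\label{eq:kl}
\kl_+(\alpha\widehat A\,\|\,\alpha A)\le\frac{\cK_1}{n},\qquad\text{and hence}\qquad A\le\widehat A+\sqrt{\frac{2\widehat A\,\cK_1}{\alpha n}}+\frac{2\cK_1}{\alpha n}.
\end{equation}
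\end{theorem}

\paragraph{Discussion of the bounds.}
If $\alpha\le\min\{1/16,1/N\}$, then $\ln(48N/\alpha)\le4\ln(1/\alpha)$. In this range, for $K\ge1$ and constant confidence, Theorems~\ref{thm:main} and~\ref{thm:lower} match up to a universal factor, jointly in $n$, $\alpha$, $K$ and $\hC$. For larger $\alpha$, a term $\ln\ln n$ separates them. Because of this term, the bound $\alpha^{-1}\sqrt{K/n}$ can be of smaller order than ours, but only when $n$ is doubly exponential in $1/\alpha$. We have not optimized $c$, and Theorem~\ref{thm:main} should be read as a statement about rates.

Theorem~\ref{thm:lower} also shows that \eqref{eq:old} remains false if its left side is lowered to $\C_\alpha[\ell(\rho,X)]$. Take $p=1/2$ and $K=4\alpha n/\ln(1/\alpha)$, and let $n\to\infty$. The true CVaR exceeds $0.98$, whereas the right side of \eqref{eq:old} is eventually at most $1/2+O(1/\sqrt{\ln(1/\alpha)})$. This is a contradiction for small $\alpha$.

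Finally, $\cK_1\le2K+2\ln2\le2\cK_0$. Hence \eqref{eq:kl} is strictly smaller than \eqref{eq:old} whenever their empirical terms agree, as they do when $\rho$ is a point mass.

\paragraph{A reduction to a single threshold.}
By \eqref{eq:cvar}, we need to compare the true and empirical means of $[\ell(\rho,X)-\mu]_+$. Near the optimal $\mu$, this function is positive on only about $\alpha n$ sample points, and we would like to pay a variance term for those points alone. The usual contraction argument removes the positive part and so pays for all $n$ points, which is the source of the factor $1/\alpha$. We apply contraction only at points where an auxiliary prior predicts a loss above $\mu$. When these predictions are poor, a random update moves the auxiliary prior closer to $\rho$, and the decrease in KL divergence pays for the update.

\section{Proof Outline for Theorem~\ref{thm:main}}\label{sec:proof}

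Subsection~\ref{sec:tilt} describes the updates of the auxiliary prior. Subsection~\ref{sec:chain} combines them over all scales, and Subsection~\ref{sec:back} returns to CVaR.

Several ingredients come from earlier work. We use the contraction principle of \citet{led91} and symmetrization with an offset, as in \citet{lia15}. Multiplicative updates were used to cover entropy balls by \citet{zha02}, and PAC-Bayesian arguments were combined with chaining by \citet{aud07}. Sharing one KL budget among all scales is in the spirit of the ellipsoid theorem \citep{tal14}. Our proofs do not rely on the results of these works.

\subsection{An Auxiliary Prior}\label{sec:tilt}

Fix points $x_1,\dots,x_n$ and a threshold $\mu\in(0,1]$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For distributions $\rho$ and $\nu$ on $\cH$, write $f_i\coloneqq\ell(\rho,x_i)$ and $g_i\coloneqq\ell(\nu,x_i)$. For $a>-1$, let $\nu^{i,a}$ have density proportional to $(1+a)^{\ell(h,x_i)}$ with respect to $\nu$. The normalizing constant is at most $1+ag_i\le e^{ag_i}$, so
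\begin{equation}\label{eq:tilt}
\KL(\rho\|\nu^{i,a})\le\KL(\rho\|\nu)-J(f_i,g_i,a),\qquad\text{where}\quad J(z,g,a)\coloneqq z\ln(1+a)-ag .
\end{equation}
The first lemma removes one sign from an exponential moment of order $m$, at the price
\[
c_m(z)\coloneqq4z+\tfrac m2(z-\mu)^2 .
\]

\begin{lemma}\label{lem:remove}
Let $m>0$, $\eta\in(0,1/4]$ and $i\in[n]$. For every $\nu$ there is a random distribution $\nu'$, taking at most two values, such that for all bounded functions $G$,
\[
\E_{\sigma_i}\sup_\rho e^{m(\eta\sigma_i[f_i-\mu]_+-\eta^2c_m(f_i)+G(\rho)-\KL(\rho\|\nu))}\le\E_{\nu'}\sup_\rho e^{m(G(\rho)-\KL(\rho\|\nu'))}.
\]
\end{lemma}

We can afford this price only above the threshold. For a parameter $\Lambda\ge4$, define the budget
\[
\psi_m(z)\coloneqq z\,\ind\{z>\mu\}\big(4+\max\{16\Lambda,\,2d_m(z)^2\}\big),\qquad\text{where}\quad d_m(z)\coloneqq\sqrt{mz}-\sqrt{m\mu}.
\]
A point with prediction $g$ will be removed at order $m$ if $d_m(g)\ge\sqrt\Lambda$, and postponed to order $2m$ otherwise. The next lemma says that either decision stays within budget, up to a small error and the gain from a random update.

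\begin{lemma}\label{lem:point}
Let $m\ge1$, $\Lambda\ge4$, $g\in[0,1]$ and $\beta\coloneqq100\Lambda^2/(e^\Lambda-1)$. Set $\theta_g\coloneqq c_m$ if $d_m(g)\ge\sqrt\Lambda$, and $\theta_g\coloneqq\psi_{2m}$ otherwise. There is a random variable $\xi_g>-1$, taking finitely many values, such that for all $z\in[0,1]$,
\[
\theta_g(z)\le\psi_m(z)+\beta\big(z+\tfrac\mu2\big)+3\beta\big(\E\,e^{mJ(z,g,\xi_g)}-1\big).
\]
\end{lemma}

\subsection{An Exponential Inequality over All Scales}\label{sec:chain}

Applying the two lemmas at the orders $m=8\Lambda,16\Lambda,32\Lambda,\dots$ gives our central inequality. Its variance term is
\[
w_{\alpha,\mu}(z)\coloneqq z\,\ind\{z>\mu\}+\alpha(z+\mu),
\]
in which points below the threshold are discounted by the factor $\alpha$.

\begin{lemma}\label{lem:core}
Let $\alpha,\gamma,\mu\in(0,1]$, let $S$ be an integer with $2^S\gamma^2\mu\ge5$, and let $\Lambda\coloneqq2\ln(8S/\alpha)$. Then
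\begin{equation}\label{eq:core}
\E_\sigma\sup_\rho\exp\Big(\frac{8\gamma}{17}\sum_{i=1}^n\big(\sigma_i[f_i-\mu]_+-\gamma w_{\alpha,\mu}(f_i)\big)-8\Lambda\,\KL(\rho\|\rho_0)\Big)\le1 .
\end{equation}
\end{lemma}

\subsection{Returning to CVaR}\label{sec:back}

Symmetrization and a union bound turn \eqref{eq:core} into a deviation inequality. We include a scaling parameter $p$, and we use countably many posteriors to keep all suprema measurable.

\begin{lemma}\label{lem:dev}
Let $\delta\in(0,1)$, and let $\mathcal P$ be a countable set of posteriors. With probability at least $1-\delta$, for all $\rho\in\mathcal P$, $\alpha,\mu\in[2/n,1]$, $\gamma\in(0,1]$ and $p\in[0,1]$, the loss $Z\coloneqq\ell(\rho,X)$ satisfies
\begin{equation}\label{eq:dev}
\big|(\E-\hE)[pZ-\mu]_+\big|\le\gamma\,(\E+\hE)\big[w_{\alpha,\mu}(pZ)\big]+\frac{272\,\cK}{\gamma n}.
\end{equation}
\end{lemma}

One difficulty remains. If $\mu$ is an empirical quantile, the true probability of exceeding it can be much larger than $\alpha$, so the term $\E[Z\ind\{pZ>\mu\}]$ need not be small. However, this term is the derivative in $p$ of $\E[pZ-\mu]_+$. Setting $p=1-2\gamma$ makes \eqref{eq:dev} a differential inequality in $\gamma$, and integrating it gives Theorem~\ref{thm:main} (Appendix~\ref{app:main}).

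\section{New Bounds for Coherent Risk Measures}\label{sec:crm}

Theorem~\ref{thm:main} holds at all levels at once, so it extends to risk measures of the form
\begin{equation}\label{eq:kus}
\R[Z]=\sup_{\pi\in\Pi}\int_{(0,1]}\C_\alpha[Z]\,\pi(d\alpha),
\end{equation}
where $\Pi$ is a set of probability measures. Every law-invariant coherent risk measure on the bounded random variables of a standard atomless probability space has this form \citep{kus01,jou06}. Let $\hR$ be the estimator obtained by putting $\hC_\alpha$ in \eqref{eq:kus}. Let $\varphi(p)$ be the risk of a Bernoulli variable with mean $p$, that is,
\[
\varphi(p)\coloneqq\sup_{\pi\in\Pi}\int\Big(1\wedge\frac p\alpha\Big)\,\pi(d\alpha).
\]

\begin{theorem}\label{thm:crm}
Let $\delta\in(0,1)$, $\Gamma_n\coloneqq\sup_{1/n\le p\le1}\varphi(p)/\sqrt p$, and $\overline\cK\coloneqq(1+\KL(\rho\|\rho_0))\ln(48Nn)+\ln(1/\delta)$. With probability at least $1-\delta$, for all $\rho$ and all $\R$ of the form \eqref{eq:kus},
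\begin{equation}\label{eq:crm}
\big|\R[\ell(\rho,X)]-\hR[\ell(\rho,X)]\big|\le220\,(N+1)\,\Gamma_n\sqrt{\overline\cK/n}.
\end{equation}
Moreover, for fixed $\R$ and $\delta<1/4$, a bound
\[
\R[\ell(\rho,X)]\le\hR[\ell(\rho,X)]+\tO\Big(\sqrt{(1+\KL(\rho\|\rho_0))/n}\Big)
\]
holds at confidence $1-\delta$, uniformly over all learning problems with losses in $[0,1]$, if and only if $\varphi(1/n)=\tO(n^{-1/2})$.
\end{theorem}

For example, the worst-case mean over a $\chi^2$-ball of radius $r$ has $\varphi(p)\le\sqrt{(1+r)p}$ by the Cauchy--Schwarz inequality, so it satisfies the condition. The worst-case mean over a KL ball of radius $r>0$ does not. Indeed, $\kl(q\|p)\le q\ln(1/p)$ for $q\ge p$, and so $\varphi(p)\ge1\wedge(r/\ln(1/p))$.

The necessity part is a familiar Bernoulli argument; see \citet{duc21}, \citet{bar20} and \citet{kan26} for rates and lower bounds in plug-in estimation. The new part is that this obstruction, which already arises for one hypothesis, is the only one for averaged losses over a whole KL ball.

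\section{Conclusion and Future Work}\label{sec:conc}

We have identified the PAC-Bayesian rate for the CVaR of an averaged loss at levels $\alpha\lesssim1/\ln n$. The effective sample size is $\alpha n/\ln(1/\alpha)$, compared with $\alpha n$ for the average of the CVaRs.

We do not know whether the term $\ln\ln n$ in $\cK$ is needed at larger levels. It arises because each of the $O(\ln n)$ scales contributes the error $\beta$ of Lemma~\ref{lem:point}. It also remains to bring the constant of Theorem~\ref{thm:main} closer to those of Theorem~\ref{thm:kl}, and to allow unbounded losses.

\appendix
\section{Proofs}\label{app}

Posteriors at infinite divergence from the prior play no role and are ignored.

\subsection{Proof of Lemma~\ref{lem:remove}}

We first drop the positive part. Let $u(\rho)\coloneqq m\eta(f_i-\mu)$ and $Q(\rho)\coloneqq e^{m(-\eta^2c_m(f_i)+G(\rho)-\KL(\rho\|\nu))}$. For all $\rho,\rho'$,
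\[
Q(\rho)e^{[u(\rho)]_+}+Q(\rho')e^{-[u(\rho')]_+}\le\sup Qe^{u}+\sup Qe^{-u}.
\]
If $u(\rho)\ge0$, this holds term by term. Otherwise the left side is at most $2\sup Q$, while the right side is at least $2\sup(Q\cosh u)$. We may therefore replace $[f_i-\mu]_+$ by $f_i-\mu$.

For $\sigma=\pm1$, let
\[
\chi_\sigma(z)\coloneqq\eta\sigma(z-\mu)-\tfrac1m\ln\cosh\big(m\eta(z-\mu)\big),\qquad a_\sigma\coloneqq\chi_\sigma'(g_i).
\]
The function $\chi_\sigma$ is concave, and $|a_\sigma|\le2\eta\le1/2$. We use in turn $\ln\cosh v\le v^2/2$, concavity, and $a-a^2\le\ln(1+a)$ for $a\ge-1/2$:
\begin{align*}
\eta\sigma(f_i-\mu)-\eta^2c_m(f_i)&\le\chi_\sigma(f_i)-4\eta^2f_i\\
&\le\chi_\sigma(g_i)+a_\sigma(f_i-g_i)-a_\sigma^2f_i\le\chi_\sigma(g_i)+J(f_i,g_i,a_\sigma).
\end{align*}
The two numbers $\frac12e^{m\chi_\sigma(g_i)}$ sum to one. By \eqref{eq:tilt}, the lemma holds with $\nu'$ equal to $\nu^{i,a_\sigma}$ with probability $\frac12e^{m\chi_\sigma(g_i)}$. \qed

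\subsection{Proof of Lemma~\ref{lem:point}}

Write $t\coloneqq\sqrt\Lambda\ge2$, $y\coloneqq\sqrt{m\mu}>0$ and $I_a\coloneqq mJ(z,g,a)$. It suffices to find numbers $a_j>-1$ and weights $b_j\ge0$, not depending on $z$, such that $\sum_jb_j\le3\beta$ and
\begin{equation}\label{eq:goal}
\theta_g(z)-\psi_m(z)\le\beta(z+\mu/2)+\sum_jb_j\big(e^{I_{a_j}}-1\big).
\end{equation}
Indeed, we then let $\xi_g=a_j$ with probability $b_j/(3\beta)$, and $\xi_g=0$ with the remaining probability.

\paragraph{Case 1: $\sqrt{mg}\ge y+t$.}
Take $a\coloneqq-t/(y+t)$ and $b\coloneqq4\mu e^{-\Lambda}\le\beta\mu/2$. For $z>\mu$, we have $m(z-\mu)^2=d_m(z)^2(\sqrt z+\sqrt\mu)^2\le4z\,d_m(z)^2$, so $c_m(z)\le\psi_m(z)$. For $z\le\mu$, put $v\coloneqq m(\mu-z)/y\ge0$. Since $\ln(1+a)\ge-t/y$,
\[
I_a\ge t(y+t)-tmz/y=\Lambda+tv,\qquad\text{so}\qquad c_m(z)\le\mu(4+v^2/2)\le4\mu e^{v}\le be^{I_a}.
\]
Thus $c_m(z)-\psi_m(z)\le b+b(e^{I_a}-1)$ for all $z$, which gives \eqref{eq:goal}.

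\paragraph{Case 2: $\sqrt{mg}<y+t$.}
Take
\[
a\coloneqq\frac t{y+t},\qquad b\coloneqq\frac{8\Lambda(y+2t)^2}{m(e^\Lambda-1)}.
\]
We have $\psi_{2m}(z)=\psi_m(z)$ unless $d_m(z)=2t+v$ for some $v>0$. In that case $mz=(y+2t+v)^2$, and $\ln(1+a)\ge a/(1+a)=t/(y+2t)$ gives
\[
I_a\ge\frac{t(y+2t+v)^2}{y+2t}-t(y+t)\ge\Lambda+2tv .
\]
It follows that
\[
\psi_{2m}(z)-\psi_m(z)\le2z\,d_m(z)^2\le\frac{8\Lambda(y+2t)^2}{m}\Big(1+\frac v{2t}\Big)^4\le b(e^\Lambda-1)e^{2tv}\le b(e^{I_a}-1).
\]
Also, $I_a\ge-mg$ for every $z$. Hence, for all $z\in[0,1]$,
\begin{equation}\label{eq:case2}
\psi_{2m}(z)-\psi_m(z)\le b\,[e^{I_a}-1]_+\le b(e^{I_a}-1)+b\,(1\wedge mg).
\end{equation}
If $y\ge t$, then $b\le72\Lambda\mu/(e^\Lambda-1)\le\beta\mu/2$, and \eqref{eq:case2} gives \eqref{eq:goal}.

If $y<t$, then $b\le mb\le0.72\beta$. Since $mg=2I_{-1/2}+2mz\ln2$ and $1.44\ln2<1$,
\[
b\,mg\le2b\big(e^{I_{-1/2}}-1\big)+\beta z .
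\]
So \eqref{eq:goal} holds with weight $b$ at $a$ and weight $2b$ at $-1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:core}}

Note that $\Lambda\ge4$. Let $\eta\coloneqq\gamma/(17\Lambda)\le1/4$ and $m_s\coloneqq8\Lambda2^s$, and let $\beta$ be as in Lemma~\ref{lem:point}. For $0\le s\le S$ and $U\subseteq[n]$, define
\begin{align*}
H_{s,U}(\rho)&\coloneqq\sum_{i\in U}\big(\eta\sigma_i[f_i-\mu]_+-\eta^2\psi_{m_s}(f_i)\big)-(S-s)\,\eta^2\beta\sum_{i=1}^n(f_i+\mu),\\
\Phi_s&\coloneqq\sup_{\nu,U}\ \E_\sigma\sup_\rho e^{m_s(H_{s,U}(\rho)-\KL(\rho\|\nu))}.
\end{align*}
Each $\Phi_s$ is at most $e^{m_s\eta n}$, and so is finite.

\paragraph{Step 1: the last scale.}
For $z>\mu$, bounding the maximum in $\psi_m$ from below by the geometric mean gives
\[
\psi_m(z)\ge\sqrt{32\Lambda}\,z\,d_m(z)\ge\sqrt{8\Lambda m\mu}\,(z-\mu).
\]
Since $\eta\sqrt{8\Lambda m_S\mu}=\frac8{17}\sqrt{2^S\gamma^2\mu}\ge1$, we get $H_{S,U}\le0$. Hence $\Phi_S\le1$.

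\paragraph{Step 2: a recursion.}
We claim that, for $s<S$,
\begin{equation}\label{eq:rec}
\Phi_s\le\sqrt{\Phi_{s+1}}+\frac{\Phi_s}{1+\mu/6}.
\end{equation}
Fix $\nu$ and $U$, and let $m\coloneqq m_s$. For $i\in U$, let $\xi^{(i)}\coloneqq\xi_{g_i}$ be given by Lemma~\ref{lem:point}. For $i\notin U$, let $\xi^{(i)}\coloneqq0$. Call $\rho$ \emph{good} if
\[
\frac1n\sum_{i=1}^n\E_\xi\,e^{mJ(f_i,g_i,\xi^{(i)})}\le1+\frac\mu6,
\]
and \emph{bad} otherwise. We bound the supremum over $\rho$ by the sum of the suprema over the two classes.

If $\rho$ is bad, then \eqref{eq:tilt} gives
\[
e^{-m\KL(\rho\|\nu)}\le\frac1{1+\mu/6}\cdot\frac1n\sum_{i=1}^n\E_\xi\exp\big(-m\,\KL(\rho\|\nu^{i,\xi^{(i)}})\big).
\]
The laws of the $\xi^{(i)}$ depend on neither $\rho$ nor $\sigma$. Multiply by $e^{mH_{s,U}(\rho)}$, move the supremum over $\rho$ inside the average, and take $\E_\sigma$. This shows that bad posteriors contribute at most $\Phi_s/(1+\mu/6)$.

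Now let $L\coloneqq\{i\in U:d_m(g_i)\ge\sqrt\Lambda\}$, which also depends on neither $\rho$ nor $\sigma$. If $\rho$ is good, summing Lemma~\ref{lem:point} over $i\in U$ gives
\[
\sum_{i\in L}c_m(f_i)+\sum_{i\in U\setminus L}\psi_{2m}(f_i)\le\sum_{i\in U}\psi_m(f_i)+\beta\sum_{i=1}^n(f_i+\mu).
\]
Therefore
\[
H_{s,U}(\rho)\le\sum_{i\in L}\big(\eta\sigma_i[f_i-\mu]_+-\eta^2c_m(f_i)\big)+H_{s+1,U\setminus L}(\rho).
\]
Substitute this bound and extend the supremum to all $\rho$. Then apply Lemma~\ref{lem:remove} to each $i\in L$ in turn, conditionally on the other signs. The law of $\nu'$ in that lemma does not depend on $G$, so the resulting prior is independent of the signs indexed by $U\setminus L$. Good posteriors thus contribute at most
\[
\sup_{\nu'}\E_\sigma\sup_\rho e^{m(H_{s+1,U\setminus L}(\rho)-\KL(\rho\|\nu'))}\le\sqrt{\Phi_{s+1}},
\]
by Jensen's inequality and $m_{s+1}=2m$. This proves \eqref{eq:rec}.

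As $\Phi_s$ is finite, \eqref{eq:rec} rearranges to $\Phi_s\le(1+6/\mu)\sqrt{\Phi_{s+1}}$. With Step~1, we obtain $\Phi_0\le(1+6/\mu)^2$.

\paragraph{Step 3: the first scale.}
Since $2d_{m_0}(z)^2\le2m_0=16\Lambda$, we have $\psi_{m_0}(z)\le17\Lambda z\,\ind\{z>\mu\}$. Since $e^\Lambda-1\ge\Lambda e^{\Lambda/2}$, we have $S\beta\le100S\Lambda e^{-\Lambda/2}\le17\Lambda\alpha$. Hence
\[
m_0H_{0,[n]}(\rho)\ge\frac{8\gamma}{17}\sum_{i=1}^n\big(\sigma_i[f_i-\mu]_+-\gamma w_{\alpha,\mu}(f_i)\big).
\]
So the left side of \eqref{eq:core}, which we call $M$, is at most $(1+6/\mu)^2$.

\paragraph{Step 4: tensor powers.}
This bound holds for every hypothesis space and any number of points, so the standard tensor power trick applies. Take the space $\cH^r$, the prior $\rho_0^{\otimes r}$, and the $rn$ points $(j,x_i)$, where the loss of $(h_1,\dots,h_r)$ at $(j,x_i)$ is $\ell(h_j,x_i)$. Restricting the supremum to product posteriors gives $M^r\le(1+6/\mu)^2$. Letting $r\to\infty$ gives $M\le1$. \qed

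\subsection{Proof of Lemma~\ref{lem:dev}}

First fix $\alpha,\gamma,\mu$ in the grid $\mathcal G\coloneqq\{2^{-j}:0\le j<N\}$. Lemma~\ref{lem:core} applies with $S=3N$ and $\Lambda=2\ln(24N/\alpha)$. Write $\phi_\rho\coloneqq[\ell(\rho,\cdot)-\mu]_+$ and $w_\rho\coloneqq w_{\alpha,\mu}(\ell(\rho,\cdot))$. For either choice of sign, let
\[
V\coloneqq\sup_{\rho\in\mathcal P}\Big\{\frac{4\gamma n}{17}\Big(\pm(\E-\hE)\phi_\rho-\gamma(\E+\hE)w_\rho\Big)-8\Lambda\,\KL(\rho\|\rho_0)\Big\}.
\]
Let $X_1',\dots,X_n'$ be an independent copy of the sample. By Jensen's inequality, followed by random exchanges of $X_i$ and $X_i'$,
\[
\E e^V\le\E\exp\sup_{\rho\in\mathcal P}\Big\{\frac{4\gamma}{17}\sum_{i=1}^n\Big(\sigma_i\big(\phi_\rho(X_i')-\phi_\rho(X_i)\big)-\gamma\big(w_\rho(X_i')+w_\rho(X_i)\big)\Big)-8\Lambda\,\KL(\rho\|\rho_0)\Big\}.
\]
The expression in braces is the average of two exponents of the form in \eqref{eq:core}, one for each sample. Convexity of the exponential and Lemma~\ref{lem:core} give $\E e^V\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$, for all $\alpha,\gamma,\mu\in\mathcal G$ and $\rho\in\mathcal P$,
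\begin{equation}\label{eq:grid}
|(\E-\hE)\phi_\rho|\le\gamma(\E+\hE)w_\rho+\frac{68\ln(24N/\alpha)\,\KL(\rho\|\rho_0)+\frac{17}4\ln(2N^3/\delta)}{\gamma n}.
\end{equation}

We use this statement on the enlarged space $\cH\times\{0,1\}$. The loss of $(h,b)$ is $b\,\ell(h,x)$, the prior is $\rho_0\otimes\mathrm{Bernoulli}(1/2)$, and the posteriors are $\rho\otimes\mathrm{Bernoulli}(q)$ with $\rho\in\mathcal P$ and $q$ rational. Such a posterior has averaged loss $qZ$ and divergence at most $\KL(\rho\|\rho_0)+\ln2$. By left-continuity, the resulting inequality holds for all $q\in[0,1]$.

Given $\alpha,\gamma,\mu\in[2/n,1]$, round them down to $\bar\alpha,\bar\gamma,\bar\mu\in\mathcal G$. Each decreases by a factor of at most $2$. Apply \eqref{eq:grid} at these grid points with $q=p\bar\mu/\mu$, and multiply by $\mu/\bar\mu\le2$. Both $[z-\mu]_+$ and $w_{\alpha,\mu}(z)$ are homogeneous in $(z,\mu)$, and $w_{\bar\alpha,\mu}\le w_{\alpha,\mu}$. We obtain \eqref{eq:dev} with $272\cK$ replaced by
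\[
272\ln(48N/\alpha)\big(\KL(\rho\|\rho_0)+\ln2\big)+17\ln(2N^3/\delta).
\]
This is at most $272\cK$, because $\ln(2N^3)\le3\ln(48N/\alpha)$ and $272\ln2+51\le272$. Finally, for $\gamma<2/n$ the right side of \eqref{eq:dev} exceeds $1$, so there is nothing to prove. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Both sides of \eqref{eq:main} are continuous in the pair $(d\rho/d\rho_0,\KL(\rho\|\rho_0))$, which lies in the separable space $L^1(\rho_0)\times\mathbb R$. It therefore suffices to treat a countable set $\mathcal P$ of posteriors, and we work on the event of Lemma~\ref{lem:dev}. We may assume that $\alpha\ge2/n$, since otherwise the right side of \eqref{eq:main} exceeds $1$.

Let $Z\coloneqq\ell(\rho,X)$. Let $C_1\ge C_2$ be the numbers $\C_\alpha[Z]$ and $\hC_\alpha[Z]$ in decreasing order, and let $\E_1,\E_2$ be the corresponding expectations. Let $\mu_2\in[0,C_2]$ attain the minimum in \eqref{eq:cvar} for $C_2$, and set $\mu\coloneqq\mu_2\vee(2/n)$. Define
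\[
\Theta_j(p)\coloneqq\E_j[pZ-\mu]_+,\qquad T_j(p)\coloneqq\E_j[Z\ind\{pZ>\mu\}].
\]
The function $\Theta_j$ is convex, Lipschitz and nondecreasing, with left derivative $T_j$. Moreover,
\begin{equation}\label{eq:mu}
\mu\le\mu+\Theta_2(1)/\alpha\le C_2+2/n .
\end{equation}

Let $\gamma\in(0,1/2]$ and $p=1-2\gamma$. We have $\E_j[w_{\alpha,\mu}(pZ)]\le T_j(p)+\alpha(C_j+\mu)$, and convexity gives $\Theta_2(p)+\gamma T_2(p)\le\Theta_2(p+\gamma)\le\Theta_2(1)$. So \eqref{eq:dev} implies
\[
\Theta_1(1-2\gamma)-\gamma T_1(1-2\gamma)\le\Theta_2(1)+\gamma\alpha(C_1+C_2+2\mu)+\frac{272\,\cK}{\gamma n}.
\]
After multiplication by $2\gamma$, the left side is almost everywhere the derivative of $\gamma^2\Theta_1(1-2\gamma)$. Integrating from $0$ to $\gamma$ and dividing by $\gamma^2$ gives
\[
\Theta_1(1-2\gamma)\le\Theta_2(1)+\frac23\gamma\alpha(C_1+C_2+2\mu)+\frac{544\,\cK}{\gamma n}.
\]
By \eqref{eq:cvar} and homogeneity, $(1-2\gamma)C_1\le\mu+\Theta_1(1-2\gamma)/\alpha$. Together with \eqref{eq:mu}, this yields
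\[
C_1-C_2\le\frac83\gamma C_1+2\gamma C_2+\frac4n+\frac{544\,\cK}{\gamma\alpha n}\le\frac83\gamma(C_1+C_2)+\frac{546\,\cK}{\gamma\alpha n}.
\]
The last bound on $C_1-C_2$ is trivially true for $\gamma>1/2$ as well. Optimizing over $\gamma>0$ gives
\[
(C_1-C_2)^2\le5824\,(C_1+C_2)\frac{\cK}{\alpha n}\le77^2\big(\sqrt{C_1}+\sqrt{C_2}\big)^2\frac{\cK}{\alpha n},
\]
which implies \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The construction raises the loss on points that the sample misses, as in the coupon-collector lower bounds of \citet{aue07} and \citet{gro19}. Let $L\coloneqq\ln(1/\alpha)$ and $u\coloneqq\lceil2n/L\rceil+1$. Since $\alpha n\ge L$, we have $\alpha u\ge2$ and $k\coloneqq\lceil\alpha u\rceil\le4\alpha n/L$. Let $X$ be uniform on $[u]$, and let $\cH\coloneqq\{0,1\}^u$, $\ell(h,x)\coloneqq h_x$ and $\rho_0\coloneqq\mathrm{Bernoulli}(p)^{\otimes u}$.

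Let $V$ be the number of points of $[u]$ that do not appear in the sample. Then
\[
\E V=u(1-1/u)^n\ge ue^{-n/(u-1)}\ge\sqrt\alpha\,u\ge2/\sqrt\alpha .
\]
Since $(1-2/u)^n\le(1-1/u)^{2n}$, the indicators that make up $V$ are negatively correlated, and $\mathrm{Var}(V)\le\E V$. Chebyshev's inequality gives
\[
P[V<\alpha u]\le P[V<\sqrt\alpha\,\E V]\le\frac1{(1-\sqrt\alpha)^2\,\E V}\le\sqrt\alpha .
\]

Suppose that $V\ge\alpha u$, and choose a set $B$ of $k$ unseen points. Define $q$ by $\sqrt q\coloneqq\sqrt p+\frac17\sqrt{K\cdot L/(\alpha n)}$. The assumption on $K$ gives $q\le(1+\sqrt8/7)^2p\le2p\le1$. Let $\rho$ be the product of Bernoulli laws with mean $q$ on $B$ and mean $p$ elsewhere.

The averaged loss equals $p$ at every sample point, so $\hC_\alpha[\ell(\rho,X)]=p$. It takes its largest value $q$ with probability at least $\alpha$, so $\C_\alpha[\ell(\rho,X)]=q$. Finally, $\kl(q\|p)\le(q-p)^2/(p(1-p))\le12(\sqrt q-\sqrt p)^2$, and so
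\[
\KL(\rho\|\rho_0)=k\,\kl(q\|p)\le\frac{4\alpha n}{L}\cdot\frac{12\,K\cdot L}{49\,\alpha n}\le K .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:kl}}

We apply the argument of \citet{see02} to pairs $(h,t)$ of a hypothesis and a threshold, and we integrate a tail bound as in \citet{mca03}. Let
\[
F_{h,t}\coloneqq P[\ell(h,X)>t],\qquad\widehat F_{h,t}\coloneqq\hE[\ind\{\ell(h,X)>t\}],\qquad W_{h,t}\coloneqq n\,\kl_+(\widehat F_{h,t}\|F_{h,t}).
\]
Chernoff's bound gives $P[W_{h,t}\ge w]\le e^{-w}$. The function $\Xi(w)\coloneqq w-2\ln(1+w/2)$ is increasing and convex on $[0,\infty)$, so
\[
\E\,e^{\Xi(W_{h,t})}\le\int_0^\infty e^{\Xi(w)}e^{-w}\,dw=2 .
\]
By Markov's inequality, $\E_{h\sim\rho_0}\int_0^1e^{\Xi(W_{h,t})}dt\le2/\delta$ with probability at least $1-\delta$. We work on this event. The Donsker--Varadhan inequality, $\E_Q[G]\le\KL(Q\|Q_0)+\ln\E_{Q_0}[e^G]$, applied with $t$ uniform on $[0,1]$ under both measures, gives
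\[
\E_{h\sim\rho}\int_0^1\Xi(W_{h,t})\,dt\le K\qquad\text{for all }\rho .
\]

The formula $\kl_+(q\|p)=\sup_{\lambda\ge0}\{-\lambda q-\ln(1-p+pe^{-\lambda})\}$ shows that $\kl_+$ is jointly convex and nondecreasing in $p$. Moreover,
\[
\kl_+(q\wedge\alpha\,\|\,p\wedge\alpha)\le\kl_+(q\|p).
\]
Indeed, the left side vanishes if $q\ge\alpha$, and otherwise monotonicity in $p$ applies. Jensen's inequality and the integral formula in \eqref{eq:cvar} now give $\Xi\big(n\,\kl_+(\alpha\widehat A\|\alpha A)\big)\le K$ for every $\alpha$.

Since $\ln(2+K)\le1+K/2$, we have $1+\cK_1/2\le2+K$, and so $\Xi(\cK_1)\ge K$. This proves the first inequality in \eqref{eq:kl}. The second follows from $\kl(q\|p)\ge(p-q)^2/(2p)$ for $q<p$, by solving for $p$. \qed

\subsection{Proof of Theorem~\ref{thm:crm}}

Work on the event of Theorem~\ref{thm:main}, and let $Z\coloneqq\ell(\rho,X)$ and $\alpha'\coloneqq\alpha\vee(1/n)$. Then
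\[
|\C_\alpha[Z]-\hC_\alpha[Z]|\le154\sqrt{\overline\cK/(\alpha'n)}.
\]
This follows from \eqref{eq:main} if $\alpha\ge1/n$, and is trivial otherwise.

There are at most $N+1$ numbers $p_j\coloneqq2^j/n$ in $[1/n,1]$. One of them lies in $(\alpha'/2,\alpha']$, and it satisfies $(1\wedge p_j/\alpha)/\sqrt{p_j}\ge1/\sqrt{2\alpha'}$. Hence, for every $\pi\in\Pi$,
\[
\int\frac{\pi(d\alpha)}{\sqrt{\alpha'}}\le\sqrt2\sum_j\frac{\varphi(p_j)}{\sqrt{p_j}}\le\sqrt2\,(N+1)\,\Gamma_n .
\]
Since $154\sqrt2\le220$, the representation \eqref{eq:kus} gives \eqref{eq:crm}.

Suppose that $\varphi(1/n)=\tO(n^{-1/2})$. As $\varphi$ is nondecreasing, $\Gamma_n=\tO(1)$, and \eqref{eq:crm} is a bound of the required order. Conversely, take a single hypothesis whose loss is Bernoulli with mean $1/n$. With probability $(1-1/n)^n\ge1/4>\delta$, all observed losses vanish. Then $\R[Z]-\hR[Z]=\varphi(1/n)$, while $\KL(\rho\|\rho_0)=0$. A bound of the required order therefore forces $\varphi(1/n)=\tO(n^{-1/2})$. \qed

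\end{document}
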